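# Communication rates through an optimally pumped chain of random scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the information capacity of a diffusive waveguide can be raised by distributing gain along its length, without reaching the laser threshold. The waveguide is modeled by $n$ independent random unitary scatterers joined by phase-insensitive amplifiers. All $N$ modes are used, and the limit $N\to\infty$ is taken first. If only the receiver knows the scattering matrix, the capacity per mode is $O(1/n)$ for zero or uniform gain. We prove that its supremum over all pump profiles is $(3/8n)[\ln(n/\ln n)+O(1)]\ln(1+p)$ nats, at a fixed input of $p$ photons per mode, both for heterodyne and for arbitrary detection. This rate is reached by a thin pumped layer at the sender's end, followed by an inverse-square tail. If the sender also knows the scattering matrix, optimal pumping raises the capacity by a factor that tends to $5/2$.

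PACS numbers: 89.70.+c, 42.50.Lc, 42.25.Dd, 42.55.Zz

&nbsp;

A phase-insensitive amplifier cannot strengthen a signal without adding spontaneous emission to it [1]. In a lossy fiber, amplifiers placed at intervals can nevertheless restore the signal power, and their best arrangement has been studied [2]. A disordered medium is different, because it attenuates by scattering light backwards. That light is amplified again, so too much gain turns the medium into a laser.

Tworzydło and Beenakker [3] calculated the capacity of a uniformly pumped disordered waveguide, of length $L$ and mean free path $l$, when sender and receiver each use one mode. At low power the heterodyne capacity grows by a factor $3L/8l$ on the way to the laser threshold. With one mode there is little room for improvement. Their effective signal-to-noise ratio is proportional to $\bar T/(\bar T+\bar R)$, with $\bar T$ and $\bar R$ the mean transmittance and reflectance, and uniform pumping already brings this fraction to $1/2$. Capacities with many modes have been calculated for passive diffusive media [4], for fibers with mode-dependent gain but no backscattering [5], and for a single random Gaussian transformation [6].

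Here we ask for the largest possible rate when all modes are used and the pump may vary freely along the waveguide. Shaped pumps have been used to control the spectrum of random lasers [7], but we know of no earlier bound on what they can do for communication. For a chain of random scatterers with many modes we prove an upper bound that holds for every profile below threshold, and we construct a profile that matches it. The largest low-power enhancement of the heterodyne capacity turns out to be $\frac38\ln(L/l)$ to leading order.

We represent the waveguide by $n$ slices in series [8]. Their scattering matrices $S_1,\dots,S_n$ are independent and Haar distributed in $U(2N)$. Link $k$ joins slices $k$ and $k+1$, and multiplies each of its $N$ right-moving and $N$ left-moving amplitudes by $\sqrt{g_k}$, with $g_k\ge1$. The population inversion is complete. Links $0$ and $n$ are the leads of the sender and the receiver and are not pumped, so $g_0=g_n=1$. Without gain the transmittance is $1/(n+1)$ at large $N$, so $n$ corresponds to $3L/4l$ in Ref. [3].

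At large $N$ the mean intensity is carried from slice to slice by the $n\times n$ diffusion matrix $K$, whose only nonzero elements are
$$K_{k,k+1}=K_{k+1,k}=g_k/2. \tag{1}$$
As in Ref. [3], the laser threshold is the point where the diffusion equation becomes unstable. A profile is thus *below threshold* if the largest eigenvalue $\kappa$ of $K$ is less than 1. For uniform gain this means $g\cos[\pi/(n+1)]<1$. We consider only profiles below threshold.

Capacities are given in nats per mode. We fix the mean number $p$ of input photons per mode (called $P/NP_0$ in Ref. [3]) and let $N\to\infty$ before $n\to\infty$. Upper and lower bounds refer to the upper and lower limits in $N$. Error terms in $n$ may depend on $p$, but not on the profile.

We begin with heterodyne detection of coherent states, with the scattering matrix known only to the receiver. Let $t$ be the transmission matrix and $r$ the reflection matrix at the receiver's side, and define
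$$Y_\lambda=\lambda\,tt^\dagger+rr^\dagger .$$
The spontaneous emission has covariance $Y_1-1\ge0$, and the detector adds one unit of noise [3]. The ensemble is invariant under $t\to tU$ for unitary $U$, so an isotropic Gaussian input is optimal [9]. Hence
$$C=\frac1N\Big\langle\ln\frac{\det Y_{1+p}}{\det Y_1}\Big\rangle=\frac1N\Big\langle\sum_{i=1}^N\ln(1+p\eta_i)\Big\rangle, \tag{2}$$
where $\eta_i\in[0,1]$ are the eigenvalues of $t^\dagger Y_1^{-1}t$. A sample that happens to lase is given rate zero. All rates per mode are bounded at fixed $p$, so events of vanishing probability do not affect the averages.

We first check that lasing is such an event. The combination of strong convergence and concentration of measure that we use is similar to that of Ref. [10]. Let $\mathbf S=\bigoplus_kS_k$, and let $\Gamma$ carry the outgoing waves of the slices through the internal links to the neighboring slices. A sample is stable if $\mathbf S\Gamma$ has spectral radius below 1.

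By the theorem of Collins and Male [11], the norm of any polynomial in the $S_k$, their adjoints, and the Pauli matrices acting on the left/right index converges to its norm for free Haar unitaries that are free from the Pauli matrices. In that limit the reduced words are orthonormal and multiply, up to phases, as the elements of the group $\mathbb Z_2^2*\mathbb F_n$. This group is virtually free, so a combination of words of length at most $2m$ has norm at most a polynomial in $m$ times the $\ell^2$ norm of its coefficients [12]. The phases do no harm, since one may take absolute values of all coefficients.

The $(k,k')$ block of $(\mathbf S\Gamma)^m$ is a sum over paths, which give orthogonal terms. Its squared $\ell^2$ norm is $(K^m)_{kk'}\le\kappa^m$. For some fixed $m$ we therefore have $\|(\mathbf S\Gamma)^m\|\le\frac12$ with probability tending to 1. The sample is then stable, and $D=\mathbf S^\dagger-\Gamma$ has an inverse bounded independently of $N$.

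To carry out the disorder average, write $t=E_R^\dagger D^{-1}E_L$ and $r=E_R^\dagger D^{-1}E_R$, where $E_L$ and $E_R$ embed the modes of the two leads. For $x,\lambda\ge0$, not both zero, a Schur complement gives
$$Z\equiv|\det D|^2\det(x+Y_\lambda)=|\det\mathcal H|,\qquad
\mathcal H=\begin{pmatrix}\lambda E_LE_L^\dagger+E_RE_R^\dagger&D&0\\ D^\dagger&0&E_R\\0&E_R^\dagger&x\end{pmatrix}. \tag{3}$$
Since $x+Y_\lambda\ge x+\min(1,\lambda)$, the inverse of $\mathcal H$ is bounded whenever that of $D$ is.

The function $\ln Z_\epsilon=\frac12\ln\det(\epsilon^2+\mathcal H^2)$ has Lipschitz constant $O(\sqrt N)$ in the Hilbert–Schmidt metric. Such a function of Haar unitaries has sub-Gaussian fluctuations of order 1 [13]. With probability tending to 1, therefore,
$$\ln\langle Z\rangle\le\ln\langle Z_\epsilon\rangle\le\ln Z_\epsilon+o(N)\le\ln Z+O(\epsilon^2N)+o(N).$$
Markov's inequality gives $\ln Z\le\ln\langle Z\rangle+o(N)$. Thus $N^{-1}(\ln Z-\ln\langle Z\rangle)\to0$ in probability.

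The mean $\langle Z\rangle$ can be found exactly. By the Cauchy–Binet formula, $\det(x+Y_\lambda)$ is a weighted sum of squared minors of $(t,r)$. Each minor, multiplied by $\det(1-\mathbf S\Gamma)$, is a bordered determinant of $1-\mathbf S\Gamma$. Expand it in principal minors of the internal block. A term then selects $Na_k$ right-moving and $Nb_k$ left-moving modes in each link $k$, with $b_0=0$, and contains one minor of every $S_k$. These minors must be square, so $j=a_k-b_k$ does not depend on $k$. We write
$$a_k=\rho_k+j/2,\qquad b_k=\rho_k-j/2,\qquad f_k=(\rho_{k-1}+\rho_k)/2 .$$
The minor of $S_k$ has size $2Nf_k$. By Schur orthogonality for the exterior powers of $U(2N)$, distinct minors are orthogonal, and a minor of size $m$ has mean square $1/\binom{2N}{m}$. Consequently
$$\langle Z\rangle=\sum\lambda^{Nj}x^{N(1-a_n)}\prod_{k=0}^n\binom N{Na_k}\binom N{Nb_k}g_k^{2N\rho_k}\prod_{k=1}^n\binom{2N}{2Nf_k}^{-1}. \tag{4}$$

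The sum has polynomially many terms, all nonnegative. Stirling's formula gives $N^{-1}\ln Z\to\max\Psi$, with
$$\begin{aligned}\Psi={}&j\ln\lambda+(1-a_n)\ln x+2\sum_k\rho_k\ln g_k+h(\rho_0)+h(\rho_n)\\&-\sum_{k=0}^nJ(a_k,b_k)-\sum_{k=1}^nJ(\rho_{k-1},\rho_k).\end{aligned} \tag{5}$$
Here $h(u)=-u\ln u-(1-u)\ln(1-u)$ and $J(u,v)=2h(\frac{u+v}2)-h(u)-h(v)$. The maximum is over $a_k,b_k\in[0,1]$ with $b_0=0$. This functional is a Bethe free energy in the sense of Ref. [14], and it resembles the functional for current fluctuations in an exclusion process [15].

We need two cases: $x=0$, which forces $a_n=1$, and $\lambda=0$, which forces $j=0$. The function $J$ is jointly convex, being a sum of two relative entropies, so every term of $\Psi$ is concave. The maximum is interior, because at any boundary point one term has infinite inward slope. For $x=0$ this term is $h(\rho_0)$ if $j=0$, and otherwise some $-J(a_k,b_k)$. For $\lambda=0$ it is $h(\rho_n)$ or $-J(\rho_k,\rho_{k+1})$, with $k$ the last index at which $\rho_k\in\{0,1\}$.

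The maximum is also unique. For $x=0$, the term $h(\rho_0)$ is strictly concave in $j$, and at fixed $j>0$ each $-J(a_k,b_k)$ has a negative second derivative in $\rho_k$. For $\lambda=0$ one applies the same argument to $h(\rho_n)$ and then to the $-J(\rho_k,\rho_{k+1})$ in descending order. In both cases any interior stationary point is the maximum.

Now set $x=0$. Let $F(\lambda)$ be the maximum of $\Psi$ and $j(\lambda)$ the maximizing value of $j$. Then $j(\lambda)=dF/d\ln\lambda$ is nondecreasing. Convexity in $\ln\lambda$ lets us differentiate under the limit, so
$$C=F(1+p)-F(1)=\int_1^{1+p}j(\lambda)\frac{d\lambda}\lambda,\qquad j(\lambda)=\lim_{N\to\infty}\frac1N\sum_i\frac{\lambda\eta_i}{1+(\lambda-1)\eta_i}. \tag{6}$$
Thus $j$ is the effective fraction of channels that are open for communication.

In terms of $\alpha_k=a_k/(1-a_k)$, $\beta_k=b_k/(1-b_k)$ and $z_k=f_k/(1-f_k)$, stationarity in $\rho_k$ and in $j$ reads
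$$\alpha_k\beta_k=g_k^2z_kz_{k+1}\qquad(1\le k\le n-1), \tag{7}$$
$$\ln\lambda=\Lambda\equiv2\ln\frac j{1-j}+\frac12\ln\frac{z_n}{z_1}+\sum_{k=1}^{n-1}\delta_k. \tag{8}$$
At a general point, $\partial\Psi/\partial j=\ln\lambda-\Lambda$. We have defined
$$\delta_k=\frac12\ln\frac{\alpha_k}{\beta_k}=\operatorname{artanh}\frac j{2\rho_k}+\operatorname{artanh}\frac j{2(1-\rho_k)}\ \ge\ \max\Big(2j,\frac{jz_k}4\Big). \tag{9}$$
The last bound uses $1-\rho_k\le2(1-f_k)$.

These equations can be compared with the linear diffusion equation through the variables
$$\chi_k=(z_k/z_1)^{1/2}\exp\sum_{1\le i<k}\delta_i,\qquad\chi_0=0. \tag{10}$$
Equation (8) becomes $\lambda=\chi_nj^2/(1-j)^2$, and Eq. (7) gives
$$u_k\equiv\frac{\alpha_k}{z_k}=\frac{g_k\chi_{k+1}}{\chi_k},\qquad v_k\equiv\frac{\beta_{k-1}}{z_k}=\frac{g_{k-1}\chi_{k-1}}{\chi_k},$$
with $v_1=0$ and $u_n=\infty$. Since $a_k+b_{k-1}=2f_k$, the inequality $u_k>1$ implies $v_k<1$. Because $g_{k-1}\ge1$, it then implies $u_{k-1}\ge\chi_k/\chi_{k-1}\ge1/v_k>1$. By descending induction, $u_k>1>v_k$ for all $k$, and $\chi_k$ is increasing.

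In these variables the relation $a_k+b_{k-1}=2f_k$ is
$$\frac1{1-v_k}-\frac1{u_k-1}=2f_k. \tag{11}$$
Iterating from $k=n$ with the inequalities just given, we find
$$0<\frac{\chi_k}{\chi_{k+1}-\chi_k}\le\sum_{i=k+1}^n(2f_i-1)\qquad(1\le k<n), \tag{12}$$
with equality if there is no gain. The sum is at most $n-k$, so $\chi_n\ge(n-k+1)\chi_k$.

On a stretch without gain, Eq. (7) is solved by
$$\mu_k\equiv2\rho_k-1=A\sinh2\theta(k-k_0),\qquad j^2=\tanh^2\theta+A^2\sinh^2\theta. \tag{13}$$
Indeed, both sides of Eq. (7) then equal $[(1+\mu_k)^2-j^2]/[(1-\mu_k)^2-j^2]$. For a fully passive chain take $k_0=n/2$ and $A=1/(\cosh\theta\sinh\phi)$, with $\phi=(n+1)\theta$. This satisfies the boundary conditions $\mu_n=-\mu_0=1-j$, and Eq. (12) gives $\chi_n=\sinh^2n\theta/\sinh^2\theta$. We recover the result of circuit theory [16],
$$\lambda=\cosh^2\phi,\qquad j_0(\lambda)=\frac{\tanh\theta}{\tanh\phi},\qquad C_0=2(n+1)\ln\cosh\frac{\operatorname{arsinh}\sqrt p}{n+1}, \tag{14}$$
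where the subscript 0 means no gain.

The passive capacity $C_0\simeq n^{-1}\operatorname{arsinh}^2\sqrt p$ obeys Ohm's law. By Eq. (5), gain raises $F$ by an amount between $0$ and $2\sum_k\ln g_k$. For uniform pumping below threshold this is at most $[\pi^2+o(1)]/n$, so the capacity remains $O(1/n)$.

We now derive the upper bound for an arbitrary profile. Let $\xi$ be the positive eigenvector of $K$, with $\xi_1=1$ and $\xi_0=0$. Since $\kappa<1$, it satisfies $g_{k-1}\xi_{k-1}+g_k\xi_{k+1}\le2\xi_k$. Equation (11) implies $u_k+v_k>2$, so $\chi$ satisfies the opposite inequality. The Wronskian
$$W_k=g_k(\chi_{k+1}\xi_k-\chi_k\xi_{k+1})$$
therefore increases with $k$. It starts from $W_1\ge u_1-2=2f_1/(1-2f_1)\ge2z_1$. Also $g_k\le2\kappa<2$. For $k<m$ it follows that
$$\frac{\xi_k}{\chi_k}-\frac{\xi_{k+1}}{\chi_{k+1}}=\frac{W_k}{g_k\chi_k\chi_{k+1}}\ge\frac{z_1}{\chi_m^2}.$$
Summation over $k$ gives $\chi_m^2\ge(m-1)z_1$. Multiplying by the square of Eq. (10) eliminates $z_1$:
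$$\chi_m^4\ge(m-1)\,z_m\exp\Big(2\sum_{k<m}\delta_k\Big). \tag{15}$$
This fourth power is the origin of the coefficient $3/8$.

Put $w=\lceil1/j\rceil$ and suppose that $n\ge6w$. Let $m$ minimize $z_k$ over $w<k\le2w$. By Eq. (12) the last $4w$ values of $f_k$ sum to more than $2w$. Hence there is an $m'$ with $n-4w<m'\le n-w$ and $f_{m'}>1/3$, that is, $z_{m'}>1/2$. Use Eq. (15) up to $m$, Eq. (10) from $m$ to $m'$, and $\chi_n\ge w\chi_{m'}$. Together with Eq. (9) this gives
$$\begin{aligned}\ln\chi_n&\ge\tfrac54\ln w-\tfrac14\ln z_m+\tfrac12\ln z_{m'}+\tfrac12\sum_{w<k\le2w}\delta_k+\sum_{2w<k<m'}\delta_k\\&\ge\tfrac54\ln w+\big(\tfrac18z_m-\tfrac14\ln z_m\big)-\tfrac12\ln2+2j(n-6w).\end{aligned}$$
The expression $\frac18z-\frac14\ln z$ is positive for all $z>0$. Since $\lambda\ge j^2\chi_n$ and $jw\le2$, we arrive at
$$2nj\le\ln\lambda+\tfrac34\ln(1/j)+25. \tag{16}$$

If instead $n<6w$, then $2nj<24$. So Eq. (16) holds whenever $\lambda\ge1$ or $2nj\ge24$. Treating the cases $j\le(\ln n)/4n$ and $j>(\ln n)/4n$ separately, we obtain for every profile below threshold
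$$2n\,j(\lambda)\le\ln\lambda+\frac34\ln\frac n{\ln n}+O(1),\qquad\text{uniformly in }\lambda\ge1. \tag{17}$$

To show that this bound is reached we work backwards: we choose the $\rho_k$ and let Eq. (7) define the gain. Set
$$j_*=\frac1{2n}\Big(\frac34\ln\frac n{\ln n}-c_0\Big),\qquad k_*=\Big\lfloor\frac1{12j_*}\Big\rfloor,\qquad k_1=j_*^{-1/4},$$
where the constant $c_0$ will be fixed below. For $\rho_*\in[0.09,0.11]$ and $j\in[j_*,3j_*]$, take
$$\rho_k=\rho_*\Big(\frac{k+k_1}{k_*+k_1}\Big)^{2/3}\qquad(1\le k\le k_*), \tag{18}$$
$$\mu_k=\frac{(1-j)\sinh2\theta(k-k_*)-(1-2\rho_*)\sinh2\theta(n-k)}{\sinh2\theta(n-k_*)}\qquad(k_*\le k\le n). \tag{19}$$

For $j/2\le\theta\le2j$, Eq. (19) has the form $A\sinh2\theta(k-k_0)$ with $0<A\le1/\sinh\theta(n-k_*)=O(n^{-c})$, for some $c>0$. By continuity, the second equation in (13) has a solution $\theta=j[1+O(n^{-c})]$, which we choose. Equation (19) is then the unique passive stationary point with the given end values. It depends smoothly on $\rho_*$ and $j$, because the Hessian in the $\rho_k$ is negative definite.

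Now put $j=j_*$. The increment $\rho_{k_*+1}-\rho_{k_*}$ is $[1-2\rho_*+o(1)]j$ according to Eq. (19), and $[8\rho_*+o(1)]j$ according to the continuation of Eq. (18). By the intermediate value theorem we can fix $\rho_*=\frac1{10}+o(1)$ so that the two agree exactly. The gain defined by Eq. (7) is
$$g_k^2=\frac{\rho_k^2-j^2/4}{f_kf_{k+1}}\,Q_k,\qquad Q_k=\frac{(1-f_k)(1-f_{k+1})}{(1-\rho_k)^2-j^2/4}, \tag{20}$$
and equals 1 for $k>k_*$. We must check that $g_k\ge1$ and $\kappa<1$ for large $n$. For this purpose let $\omega_k=g_k\sqrt{f_kf_{k+1}}$.

For $2\le k\le k_*$ write $\rho=\rho_k$ and $d=\rho/[3(k+k_1)]$, so that $\rho d^2=[0.016+o(1)]j^2$. Since $k_1\to\infty$, Taylor expansion gives, uniformly in $k$,
$$f_kf_{k+1}=\rho^2-[2+o(1)]d^2,\qquad(1-f_k)(1-f_{k+1})=(1-\rho)^2+[1-2\rho+o(1)]\,d^2/\rho .$$
From $\rho\le\rho_*$ we get $2d^2\ge[0.32-o(1)]j^2$, so the first factor in Eq. (20) exceeds 1. We also get
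$$1<Q_k\le1+\Big[0.016+\frac1{324}+o(1)\Big]\frac{j^2}{\rho^2}<1+\frac{j^2}{4\rho^2}.$$
Hence $g_k>1$ and $\omega_k\le\rho_k$.

For $k=1$ we have $f_1=a_1/2$, $f_2=[1+o(1)]\rho_1$ and $Q_1=1+[\frac12+o(1)]\rho_1$. Moreover $\rho_1^2/j\to12^{4/3}/100<1$. It follows that $g_1^2\to2$ and
$$\omega_1^2=2f_1\rho_1\Big(1-\frac j{2\rho_1}\Big)Q_1\le2f_1\rho_1 .$$

Define a positive vector by $\zeta_1=\sqrt{f_1}\,\rho_1/\omega_1$, by $\zeta_k=\sqrt{f_k}$ for $2\le k\le k_*+1$, and by $\zeta_k=\zeta_{k_*+1}$ beyond that. We claim that $K\zeta\le\zeta$. At $k=1$ this is the bound on $\omega_1^2$. For $2\le k\le k_*$ we have $2\zeta_k(K\zeta)_k\le\rho_{k-1}+\rho_k=2\zeta_k^2$. At $k=k_*+1$ it follows from $\rho_{k_*}<f_{k_*+1}$. For larger $k$ it is immediate, with strict inequality at $k=n$. By the Perron–Frobenius theorem, $\kappa<1$.

It remains to estimate $\Lambda$. We do this for all $j\in[j_*,3j_*]$, keeping $\rho_*$ and the gain fixed. Since $f_1\ge\rho_1/2$ and $1-f_n\ge j/2$,
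$$\tfrac12\ln(z_n/z_1)\le\tfrac34\ln(1/j)+O(1).$$
The links with $k\le k_*$ contribute $O(j\sum_{k\le k_*}1/\rho_k)=O(1)$ to $\sum_k\delta_k$. For $k>k_*$, Eq. (19) gives $-0.82\,e^{-2\theta(k-k_*)}\le\mu_k\le e^{-2\theta(n-k)}$. The two arguments in Eq. (9) are therefore bounded by
$$j+O\big(je^{-2\theta(k-k_*)}\big)\qquad\text{and}\qquad j+\frac j{e^{2\theta(n-k)}-1}.$$
Both are below $0.6$, where $\operatorname{artanh}u\le u+u^3$, and their cubes sum to $O(1)$.

Using $\sum_{i\ge1}(e^{2\theta i}-1)^{-1}\le[\ln(1/\theta)+O(1)]/2\theta$, we find $\sum_k\delta_k\le2nj+\frac12\ln(1/j)+O(1)$. Equation (8) now gives $\Lambda\le2nj-\frac34\ln(n/\ln n)+O(1)$. For large $n$ the error term is bounded by a number that does not depend on $c_0$. We take $c_0$ to be that number, so that
$$\Lambda(j)\le2n(j-j_*). \tag{21}$$
At $j=j_*$ our trial point is stationary for $\lambda_*=e^{\Lambda(j_*)}\le1$. It is therefore the maximum, and $j(\lambda)\ge j(\lambda_*)=j_*$ for all $\lambda\ge1$.

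Together with Eqs. (6) and (17), this proves our main result:
$$\boxed{\ \sup_{\kappa<1}C=\frac3{8n}\Big[\ln\frac n{\ln n}+O(1)\Big]\ln(1+p).\ } \tag{22}$$
In the units of Ref. [3], the leading term is $(Nl/2L)\ln(L/l)\log_2(1+P/NP_0)$ bits for the whole waveguide. The profile that achieves it has $g_1\simeq\sqrt2$, followed by a tail $g_k-1\simeq\frac19(k+k_1)^{-2}$ for $2\le k\ll k_*$. Only a fraction $k_*/n\simeq2/(9\ln n)$ of the waveguide is pumped.

We next allow arbitrary detection and arbitrary input states, including states entangled over many uses. The vacuum minimizes the output entropy of every multimode phase-insensitive Gaussian channel [17], and a Gaussian state maximizes the entropy at given second moments. With the isotropy argument used for Eq. (2), the capacity is therefore
$$C_{\rm H}=N^{-1}\big\langle\operatorname{Tr}G(Y_{1+p}-1)-\operatorname{Tr}G(Y_1-1)\big\rangle,$$
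where $G(y)=(y+1)\ln(y+1)-y\ln y=1+\int_0^1\ln(y+\epsilon)\,d\epsilon$. Equivalently,
$$C_{\rm H}=\frac1N\int_0^1d\epsilon\,\big\langle\ln\det(1+pH_\epsilon)\big\rangle,\qquad H_\epsilon=t^\dagger(Y_1-1+\epsilon)^{-1}t\le1/\epsilon. \tag{23}$$
Clearly $C_{\rm H}\ge C$. For an upper bound we need to know that few eigenvalues $R$ of $rr^\dagger$ lie well below 1. We will show that gain can only shift their limiting distribution upwards.

Set $\lambda=0$ and $x>0$ in Eq. (5). The eigenvalues $R$ are bounded with probability tending to 1, so the convergence of $N^{-1}\ln Z$ for all $x$ implies that they have a limiting distribution $\sigma$. Moreover,
$$\Phi(x)\equiv\max\Psi=\text{const}+\int\ln(x+R)\,d\sigma,\qquad\rho_n=1-x\Phi'(x)=\int\frac{R\,d\sigma}{x+R}\equiv M_n(x).$$
The stationarity conditions are Eq. (7) and $z_n=x\alpha_n^2$. Put $y=1/z_n=x^{-1}[1/M_n(x)-1]^2$. Then $\rho_1,\dots,\rho_{n-1}$ satisfy the stationarity conditions of the first $n-1$ slices, with $x$ replaced by $y/g_{n-1}^2$. That shorter chain is also below threshold, so $\rho_{n-1}=M_{n-1}(y/g_{n-1}^2)$. The definition of $f_n$ becomes
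$$M_n(x)+M_{n-1}(y/g_{n-1}^2)=\frac2{1+y}. \tag{24}$$
This is a subordination relation of the kind familiar from free probability [18].

Continue $y(x)$ to $\operatorname{Im}x>0$. The function $\psi=1/M_n-1$ has positive imaginary part. The function $x/\psi=[\int(x+R)^{-1}d\sigma]^{-1}-x$ has nonnegative imaginary part, by the Cauchy–Schwarz inequality. Their product is $x$ and their ratio is $y$, so $|\arg y|\le\arg x$, and Eq. (24) continues analytically. The value $y$ cannot be positive, since Eq. (24) would then make $M_n(x)$ real. Because $y/x$ tends to a positive constant at infinity, we conclude that $0<\arg y\le\arg x$.

By iteration, every $\rho_k(x)$ continues to the upper half-plane, with $\operatorname{Im}\rho_k\le0$ and $|\rho_k|\le1/\cos(\frac12\arg x)$. Now integrate $\partial\Phi/\partial\ln g_k=2\rho_k$ along the profiles $g_k^s$, $0\le s\le1$, which are all below threshold. It follows that $\operatorname{Im}\Phi=\int\arg(x+R)\,d\sigma$ is no larger than in the passive chain. Letting $x$ approach the negative axis, we obtain $\sigma[0,R]\le\sigma_0[0,R]$ for all $R$.

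In the passive chain $\eta_i=1-R_i$, and by Eq. (6) the fraction of channels with $\eta_i\ge1/\lambda$ is at most $2j_0(\lambda)$. Equation (14) gives $j_0\le(1+\phi)/n$. Hence, for every profile below threshold,
$$\sigma[0,1-\epsilon/2]\le\frac{2+\ln(8/\epsilon)}n. \tag{25}$$

Let $\Pi$ project onto the eigenvalues of $rr^\dagger$ in this interval. Then $rr^\dagger-1+\epsilon+\Pi\ge\frac\epsilon2rr^\dagger$. So $H_\epsilon$ differs, by a matrix of rank at most $\operatorname{Tr}\Pi$, from a positive matrix bounded by $t^\dagger(tt^\dagger+\frac\epsilon2rr^\dagger)^{-1}t$. Interlacing of eigenvalues in Eq. (23) gives
$$C_{\rm H}\le\int_0^1d\epsilon\left[F\Big(\frac{2+2p}\epsilon\Big)-F\Big(\frac2\epsilon\Big)+\frac{2+\ln(8/\epsilon)}n\ln\Big(1+\frac p\epsilon\Big)\right]. \tag{26}$$
We insert Eq. (17) and note that all logarithms of $\epsilon$ are integrable. It follows that *Eq. (22) holds also for $C_{\rm H}$*. For uniform pumping, Eq. (26) together with Eq. (14) and $F-F_0=O(1/n)$ gives $C_{\rm H}=O(1/n)$.

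Finally, suppose that the sender also knows the scattering matrix and can shape the wave front. Denote the capacities by $\tilde C$ for heterodyne detection and $\tilde C_{\rm H}$ for arbitrary detection. The channel factorizes into pure loss, with transmission matrix $Y_1^{-1/2}t$, followed by an ideal amplifier of gain $Y_1$ [17]. The rate is thus at most the output entropy of the lossy part, which is bounded by $\sum_iG(\eta_ip_i)$ with $\sum_ip_i\le Np$. From $G(y)\le\ln(1+y)+\min(1,\sqrt y)$ we get
$$G(\eta_ip_i)\le\ln[1+(n-1)\eta_i]+\min(1,n\eta_i)+\frac{2p_i}{n-1}.$$
By Eq. (6), $\tilde C_{\rm H}\le F(n)-F(1)+2j(n)+O(1/n)$.

For a lower bound take $\lambda=n/\ln^2n$, and send $\lambda$ photons into each channel with $\eta_i\ge1/\lambda$. These channels form a fraction at most $2j(\lambda)=O(n^{-1}\ln n)$, so the power constraint is met for large $n$. The other channels contribute at most $2j(\lambda)$ to $F(\lambda)-F(1)$. Therefore $\tilde C\ge F(\lambda)-F(1)-2j(\lambda)$. In view of Eq. (17), both capacities equal
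$$F(n)-F(1)+O(n^{-1}\ln n\,\ln\ln n). \tag{27}$$

Without gain this is $[\frac14+o(1)]n^{-1}\ln^2n$, by Eq. (14). With gain it is at most $[\frac14+\frac38+o(1)]n^{-1}\ln^2n$, by Eq. (17).

The profile (20) reaches this bound as well. Along the trial family (18), (19), the internal $\rho_k$ that vary with $j$ are stationary, so $d\Psi/dj=\ln\lambda-\Lambda(j)$. Take $\lambda=n$ and integrate from $j_*$ to $j_*+(\ln n)/2n\le3j_*$, using Eq. (21). The result is
$$F(n)\ge F(\lambda_*)+j_*\ln n+\frac{\ln^2n}{4n}.$$
Equation (16) shows that $\ln\lambda_*\ge-O(1)$, so $F(1)-F(\lambda_*)=O(n^{-1}\ln n)$. We conclude that
$$\lim_{n\to\infty}\ \sup_{\kappa<1}\frac{\tilde C}{\tilde C_0}=\lim_{n\to\infty}\ \sup_{\kappa<1}\frac{\tilde C_{\rm H}}{\tilde C_{{\rm H},0}}=\frac52. \tag{28}$$

In conclusion, we have found how far amplification below the laser threshold can raise the many-mode capacity of a chain of random scatterers. Uniform pumping cannot overcome Ohm's law. The best profile overcomes it by a logarithm, with a coefficient that does not depend on the detection scheme, and it improves on wave-front shaping alone by a factor $5/2$. The proofs assume Haar-distributed slices without time-reversal symmetry, gain that is the same for all modes, and the limit $N\to\infty$ at fixed length. We expect the leading coefficients to be the same for other diffusive waveguides, but have not proved this.

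---

[1] C. M. Caves, Phys. Rev. D **26**, 1817 (1982).

[2] M. Jarzyna, R. García-Patrón, and K. Banaszek, arXiv:2110.11958.

[3] J. Tworzydło and C. W. J. Beenakker, Phys. Rev. Lett. **89**, 043902 (2002); quant-ph/0203094.

[4] A. L. Moustakas *et al.*, Science **287**, 287 (2000); S. E. Skipetrov, cond-mat/0210415.

[5] K.-P. Ho and J. M. Kahn, arXiv:1105.3533.

[6] M. Popławska and M. Jarzyna, arXiv:2605.19749.

[7] N. Bachelard, J. Andreasen, S. Gigan, and P. Sebbah, Phys. Rev. Lett. **109**, 033903 (2012).

[8] For related chain models see S. Iida, H. A. Weidenmüller, and J. A. Zuk, Ann. Phys. (N.Y.) **200**, 219 (1990); S. Oberholzer, E. V. Sukhorukov, C. Strunk, and C. Schönenberger, Phys. Rev. B **66**, 233304 (2002).

[9] E. Telatar, Eur. Trans. Telecommun. **10**, 585 (1999).

[10] M. T. Jury, L. J. van Rensburg, and G. Roman, arXiv:2607.25980.

[11] B. Collins and C. Male, Ann. Sci. Éc. Norm. Supér. **47**, 147 (2014), Theorem 1.4.

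[12] U. Haagerup, Invent. Math. **50**, 279 (1979); P. Jolissaint, Trans. Amer. Math. Soc. **317**, 167 (1990).

[13] E. S. Meckes and M. W. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013), Corollary 17.

[14] P. O. Vontobel, IEEE Trans. Inf. Theory **59**, 6018 (2013).

[15] T. Bodineau and B. Derrida, Phys. Rev. Lett. **92**, 180601 (2004).

[16] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994); Yu. V. Nazarov and Ya. M. Blanter, *Quantum Transport* (Cambridge University Press, 2009).

[17] V. Giovannetti, A. S. Holevo, and R. García-Patrón, Commun. Math. Phys. **334**, 1553 (2015).

[18] P. Biane, Math. Z. **227**, 143 (1998).
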